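# Branching Particle Filters with Smooth Interaction: Sharp Worst Case Rates under Second Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan, Del Moral and Lyons approximate a discrete filter by $N$ particles whose branching is only required to be unbiased and to have a variance of order $N$. The signal may depend on the filter itself, and they obtain the rate $N^{-1/2}$ when this dependence is controlled by finitely many integrals. We replace that restriction by smoothness: the prediction map has a bounded functional derivative which is Lipschitz in total variation. At a fixed time and for fixed observations, the worst case root mean square error is then of exact order $1/\log N$. For $k$-wise independent Bernoulli branching numbers, $k\ge2$, it is of exact order $N^{-1/2}+1/(k\log N)$. A single model gives these lower bounds for all $k$ and all large $N$. For Gaussian transitions with a bounded pair interaction, the mean absolute error is always $O(N^{-1/2})$, but the worst case root mean square error is of order $N^{-1/4}$.

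**AMS Subject Classification:** 93E11, 60G35, 65C35

**Keywords:** Filtering, Branching Algorithms, Mean Field Interaction, Limited Independence, Lower Bounds

## 1 Introduction

A particle filter represents the conditional law of a signal by a finite population. The particles move as the signal does, and each new observation determines how many offspring they leave. Many offspring laws are possible, so it is useful to know which of their properties govern the accuracy of the method. We study this question for signals whose transitions depend on the conditional law itself.

Let $E$ be a locally compact separable metric space and $\mathbf M_1(E)$ the set of its probability measures. We write $\|\cdot\|$ for the supremum norm of a function and the total variation norm of a signed measure, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For a given observation record, the filtering equations take the form

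$$\widehat\eta_n=\Psi_n(\eta_n),\qquad \eta_{n+1}=\Phi_{n+1}(\widehat\eta_n),\qquad\text{where}\quad \Psi_n(\mu)f=\frac{\mu(g_nf)}{\mu(g_n)},\quad \Phi_n(\mu)=\mu K_{n,\mu}. \tag{1}$$

Here the $g_n$ are bounded positive measurable functions, and the $K_{n,\mu}(x,dz)$ are Markov kernels, jointly measurable in $(\mu,x)$.

Crisan, Del Moral and Lyons [5] approximate (1) by a branching and interacting particle system (BIPS) started with $N$ particles. They impose two conditions on the branching, unbiasedness and a variance bound, recalled in (3) below. Conditions of this type have since become standard [6]. Theorem 3.2 of [5] gives the rate $N^{-1/2}$ in $L^2$ when

$$\|K_{n,\nu}f-K_{n,\mu}f\|\le C_n(\nu)\,\|f\|\sum_{h\in\mathcal H_n(\nu)}|\nu h-\mu h| \tag{2}$$

for a *finite* set $\mathcal H_n(\nu)$ of bounded functions. Their Example 2 is a Gaussian transition with drift $\int a(x,u)\mu(du)$, and (2) is checked there for kernels $a$ of finite rank.

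For independent sampling, later work has replaced finiteness by smoothness in the measure. Del Moral and Rio [8] obtain the Monte Carlo rate for conditionally independent particles from an expansion of the one step maps with a quadratic remainder. Delarue, Lacker and Ramanan [7] and Chassagneux, Szpruch and Tse [4] obtain dimension free rates from bounded functional derivatives; see [3] for branching diffusions. It is natural to expect the same improvement for the general branching of [5].

We show that this improvement is impossible, and we determine what holds in its place. All our upper bounds concern a fixed time and a fixed observation record.

- For smooth $\Phi_n$ (Definition 2.1), the conditions of [5] give the rate $1/\log N$ in $L^2$, and this is sharp. Even bounded derivatives of all orders do not guarantee a power of $N$.
- For smooth $\Phi_n$ and Bernoulli branching numbers which are $k$-wise independent, $k\ge2$, the sharp worst case rate is $N^{-1/2}+1/(k\log N)$. The Monte Carlo rate is thus guaranteed exactly when $k$ is at least of order $\sqrt N/\log N$.
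- In Example 2 of [5] with an arbitrary bounded kernel $a$, the rate $N^{-1/2}$ holds in $L^1$. In $L^2$ the worst case rate is $N^{-1/4}$.

The branching laws in our lower bounds are built for the purpose and use the positions of the particles. They mark the limits of the conditions of [5], and do not show that any commonly used scheme is slow.

The known counterexamples for systematic resampling [9, 11] are of a different kind, since that scheme violates the variance bound. Du, Li and Ye [10] prove a logarithmic upper bound for a weighted particle approximation of a conditional McKean–Vlasov equation. Their system does not branch, and the logarithm comes from a lack of integrability. Outside filtering, it is known that pairwise independence can destroy the central limit theorem [12] and cost logarithmic factors in maximal inequalities [14].

Several of our tools are borrowed. Lemma 3.1 is a version of the estimates in [4, 7]. Treating limited independence by polynomial approximation and Taylor expansion is a familiar method in derandomization [2, 13]. The correction of Fourier coefficients in Section 4.1 follows Alon, Goldreich and Mansour [1], and the smoothed maximum used there is standard [15].

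Section 2 defines the particle systems and the class of interactions. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 returns to the filtering problem.

## 2 Branching and Interacting Particle Systems

### 2.1 Description of the model

We write $m(x)$ for the empirical measure of a configuration $x=(x^1,\dots,x^d)$. For the empty configuration we put $m(x)=\delta_{x_0}$, where $x_0\in E$ is fixed.

The initial system $\xi_0$ consists of $N_0=N\ge4$ independent particles with law $\eta_0$. The system $\xi_n$, of size $N_n$, then evolves in two steps.

1. **Branching.** The particle $\xi_n^i$ is replaced by $M_n^i$ copies of itself. This gives a configuration $\widehat\xi_n$ of size $N_{n+1}=\sum_iM_n^i$.
2. **Mutation.** The particles of $\widehat\xi_n$ move independently according to $K_{n+1,m(\widehat\xi_n)}$. This gives $\xi_{n+1}$.

An empty system stays empty.

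### 2.2 Branching corrections

A *correction* at time $n$ assigns, measurably, a law for $(M^1,\dots,M^d)\in\mathbb N^d$ to every configuration $(x^1,\dots,x^d)$. Put $W^i=g_n(x^i)/\sum_jg_n(x^j)$. We call the correction *admissible with constant $C$* if, for every configuration and every bounded continuous $f$,

$$\mathbb E M^i=dW^i,\qquad \mathbb E\Big|\sum_{i=1}^d(M^i-dW^i)f(x^i)\Big|^2\le Cd\,\|f\|^2. \tag{3}$$

These are conditions (4) and (5) of [5]. A function on a finite set has a continuous extension with the same norm, so (3) holds for every bounded $f$.

Under (3), $N_n$ is a martingale whose increments have second moment at most $CN$. As in [5, Proposition 2.1], it follows that

$$\mathbb E(N_n/N-1)^2\le Cn/N,\qquad \mathbb P(N_n<N/2)\le 4Cn/N. \tag{4}$$

In particular, our upper bounds for $m(\xi_n)$ also apply to the unnormalised measures $(N_n/N)\,m(\xi_n)$ of [5].

Let $2\le k\le\infty$. A correction is *$k$-Bernoulli* if

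$$M^i=\lfloor dW^i\rfloor+B^i,$$

where $B^i$ is a Bernoulli variable with parameter $p_i=dW^i-\lfloor dW^i\rfloor$, and every family of at most $k$ of the $B^i$ is independent. The case $k=\infty$ is the Bernoulli branching of [5].

For every $k\ge2$, the variance in (3) equals $\sum_ip_i(1-p_i)f(x^i)^2$. All these corrections are therefore admissible with $C=1/4$. They are also equally good by the variance criterion proposed in [5, Section 2.4], whatever the test function.

### 2.3 Smooth interactions

**Definition 2.1** *A map $\Phi$ from $\mathbf M_1(E)$ to the finite signed measures on a space $E'$ is $L$-smooth if there are signed measures $D\Phi(\mu,x)$, measurable in $(\mu,x)$, such that for all $\mu,\nu,x$*

$$\Phi(\nu)-\Phi(\mu)=\int_0^1\!\!\int D\Phi(\mu+t(\nu-\mu),u)\,(\nu-\mu)(du)\,dt,$$

$$\|\Phi(\mu)\|\le L,\qquad \|D\Phi(\mu,x)\|\le L,\qquad \|D\Phi(\mu,x)-D\Phi(\nu,x)\|\le L\|\mu-\nu\|.$$

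*Real functionals are the case where $E'$ is a point. The model (1) is smooth if each $\Phi_n$ is $L_n$-smooth for some $L_n$.*

An $L$-smooth map is $L$-Lipschitz, and its first order Taylor remainder is at most $L\|\nu-\mu\|^2/2$. If $\Phi$ is probability valued and $F$ is $L'$-smooth, the chain rule

$$D(F\circ\Phi)(\mu,x)=\int D\Phi(\mu,x)(dz)\,DF(\Phi(\mu),z)$$

shows that $F\circ\Phi$ is $L'(1+L)^2$-smooth.

**Example 1** Let $E=\mathbb R$, let $\gamma_\alpha$ be the normal law with mean $\alpha$ and variance one, and put $K_\mu(x,\cdot)=\gamma_{A_x(\mu)}$. Suppose that the functionals $A_x$ are $L$-smooth, and that they and their derivatives are jointly measurable. The map $\alpha\mapsto\gamma_\alpha$ has two bounded derivatives in total variation. Hence $\Phi(\mu)=\mu K_\mu$ is smooth, with

$$D\Phi(\mu,u)=\gamma_{A_u(\mu)}+\int\mu(dx)\,DA_x(\mu,u)\,\gamma'_{A_x(\mu)}.$$

This includes $A_x(\mu)=\int a(x,u)\mu(du)$ for every bounded measurable $a$.

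**Example 2** Let $g\ge0$ be bounded and measurable, and let $t_0>0$. Choose $\kappa\in C^2([0,\infty))$ with $0\le t\kappa(t)\le1$ for all $t$ and $\kappa(t)=1/t$ for $t\ge t_0$. The truncated updating map

$$\Psi^*(\mu)=\kappa(\mu g)\,g\mu+\big(1-\mu(g)\kappa(\mu g)\big)\delta_{x_0} \tag{5}$$

is probability valued and equals $g\mu/\mu(g)$ when $\mu(g)\ge t_0$. By the product rule it is smooth, with a constant depending only on $\|g\|$ and $t_0$.

## 3 Convergence Theorems

The letter $c$ denotes positive constants which may change from line to line. They never depend on $N$, $d$ or $k$.

### 3.1 One step estimates

**Lemma 3.1** *Let $Y_1,\dots,Y_d$ be independent with laws $P_1,\dots,P_d$, and put $\bar P=d^{-1}\sum_iP_i$. For every 1-smooth functional $F$,*

$$|\mathbb EF(m(Y))-F(\bar P)|\le\frac2d,\qquad \|F(m(Y))-F(\bar P)\|_2\le\frac3{\sqrt d}.$$

**Proof:**
With $\lambda_t=\bar P+t(m(Y)-\bar P)$ we have

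$$F(m(Y))-F(\bar P)=\frac1d\sum_i\int_0^1(\delta_{Y_i}-P_i)\big(DF(\lambda_t,\cdot)\big)\,dt.$$

In the $i$th integrand, replace the variable $Y_i$ inside $\lambda_t$ by an independent copy. The integrand changes by at most $4t/d$ and becomes centred. This proves the first bound. Changing one $Y_i$ changes $F(m(Y))$ by at most $2/d$, so the Efron–Stein inequality bounds its variance by $2/d$. The second bound follows. ∎

For $q\ge1$ put $b_q(y^1,\dots,y^q)=F(m(y))$. This function is symmetric and bounded by one. Lemma 3.1 gives a dimension free approximation by Bernstein polynomials:

$$|F(\nu)-\nu^{\otimes q}(b_q)|\le 2/q\qquad\text{for all }\nu\in\mathbf M_1(E). \tag{6}$$

In the next two lemmas we fix a configuration of size $d\ge2$. We put $\mu=\sum_iW^i\delta_{x^i}$ and let $\nu$ be the empirical measure of the offspring. The event $\Omega_0=\{\sum_iM^i\ge d/2\}$ satisfies $\mathbb P(\Omega_0^c)\le4C/d$.

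**Lemma 3.2** *For every admissible correction and every 1-smooth $F$,*

$$\|F(\nu)-F(\mu)\|_2\le c/\log d,$$

*where $c$ depends only on $C$.*

**Proof:**
Let $\nu^*=\nu$ on $\Omega_0$ and $\nu^*=\mu$ elsewhere. It suffices to treat $\nu^*$. Put $Z=\nu^*-\mu$. On $\Omega_0$,

$$Z(f)=\Big(\sum_iM^i\Big)^{-1}\sum_i(M^i-dW^i)\big(f(x^i)-\mu f\big),$$

and therefore

$$\mathbb E\,Z(f)^2\le16C\|f\|^2/d. \tag{7}$$

Let $S$ be the set of distinct points among the $x^i$. Averaging (7) over all $f:S\to\{-1,1\}$ gives $\mathbb E\sum_{x\in S}Z(\{x\})^2\le16C/d$.

Let $\pi$ be the average of $\mu$ and the uniform law on $S$. Then $\pi\ge\mu/2$ and $\pi(\{x\})\ge1/(2d)$ on $S$. Hence the densities of $\mu$ and $\nu^*$ with respect to $\pi$ both have squared $L^2(\pi)$ norm at most

$$R:=4+4d\sum_{x\in S}Z(\{x\})^2,\qquad\text{and}\qquad \mathbb ER\le4+64C. \tag{8}$$

We now use the identity $(\nu^*)^{\otimes q}-\mu^{\otimes q}=\sum_{j=0}^{q-1}\mu^{\otimes j}\otimes Z\otimes(\nu^*)^{\otimes(q-1-j)}$. By (6), the symmetry of $b_q$ and the Cauchy–Schwarz inequality in $L^2(\pi^{\otimes(q-1)})$,

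$$|F(\nu^*)-F(\mu)|\le\frac4q+qR^{(q-1)/2}\,T_q,\qquad T_q^2=\int Z\big(b_q(\cdot,y)\big)^2\,\pi^{\otimes(q-1)}(dy).$$

Since $\pi$ is not random, (7) gives $\mathbb ET_q^2\le16C/d$.

The last display holds for all $q$ simultaneously, so we may choose the random degree $q=\lceil\log d/(2\log R)\rceil$. Then $q\le\lceil\log d\rceil$ and $R^{(q-1)/2}\le d^{1/4}$. Thus

$$|F(\nu^*)-F(\mu)|\le\frac{8\log R}{\log d}+d^{1/4}\sum_{j=1}^{\lceil\log d\rceil}j\,T_j.$$

Since $(\log R)^2\le R$, the right side has $L^2$ norm at most $c/\log d+c\,d^{-1/4}\lceil\log d\rceil^2$. This proves the lemma. ∎

**Lemma 3.3** *For every $k$-Bernoulli correction, $2\le k\le\infty$, and every 1-smooth $F$,*

$$\|F(\nu)-F(\mu)\|_2\le c\Big(\frac1{\sqrt d}+\frac1{k\log d}\Big),$$

*where $c$ is an absolute constant.*

**Proof:**
We may assume $d\ge9$. We first remove the random normalisation. Add an isolated point $\partial$ to $E$. Let $Y_i=x^i$ if $B^i=1$ and $Y_i=\partial$ otherwise, and let $\bar P$ be the mean of $m(Y)$. Define

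$$\chi=\frac1d\sum_i\big(\lfloor dW^i\rfloor\delta_{x^i}+p_i\delta_\partial\big),\qquad G(\lambda)=F\Big(\Psi^*\Big(\frac{\chi+\lambda}2\Big)\Big),$$

where $\Psi^*$ is the map (5) with $g=1_E$ and $t_0=1/4$. Then $\chi$ is a probability measure and $G$ is smooth with an absolute constant. Moreover $G(\bar P)=F(\mu)$, and $G(m(Y))=F(\nu)$ on $\Omega_0$. It is therefore enough to bound

$$\Delta=G(m(Y))-G(\bar P)$$

for a 1-smooth $G$. Let $b_q$ be associated with $G$ as in (6), and put

$$r=\min\big(\lfloor k/2\rfloor,\lfloor\sqrt d/e\rfloor\big),\qquad q=\Big\lceil\frac{r\log d}{8\log4}\Big\rceil,$$

$$Z=m(Y)-\bar P=\frac1d\sum_i\zeta_i(\delta_{x^i}-\delta_\partial),\qquad \zeta_i=B^i-p_i.$$

For $\|b\|\le1$, the variable $Z^{\otimes r}(b)$ is a sum of monomials $\zeta_{i_1}\cdots\zeta_{i_r}$ with coefficients bounded by $(2/d)^r$. Since $2r\le k$, a monomial of degree $2r$ has mean zero whenever some index occurs exactly once. The other index sequences take at most $r$ values, so their number is at most $\binom dr r^{2r}\le(edr)^r$. Consequently

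$$\|Z^{\otimes r}(b)\|_2\le2^r(er/d)^{r/2}\le2^rd^{-r/4}. \tag{9}$$

Apply Taylor's formula of order $r$ to $\psi(t)=(\bar P+tZ)^{\otimes q}(b_q)$. This gives $\psi(1)-\psi(0)=Q+U$, where $Q$ is a polynomial of degree less than $r$ in the $B^i$. The remainder $U$ vanishes if $q<r$. Otherwise

$$U=r\binom qr\int_0^1(1-t)^{r-1}\big(Z^{\otimes r}\otimes(\bar P+tZ)^{\otimes(q-r)}\big)(b_q)\,dt.$$

Each probability measure $\bar P+tZ$ is dominated by the deterministic measure $\pi=m(x)+\delta_\partial$, which has mass two. Hence

$$|U|\le\binom qr\int\big|Z^{\otimes r}(b_q(\cdot,y))\big|\,\pi^{\otimes(q-r)}(dy),$$

and (9) yields $\|U\|_2\le4^qd^{-r/4}\le4d^{-r/8}\le32/(r\log d)$. Together with (6), this gives

$$\|\Delta-Q\|_2\le c/(r\log d).$$

The same estimate holds when the $B^i$ are fully independent, and $\mathbb EQ^2$ has the same value in both cases. In the independent case $\|\Delta\|_2\le3/\sqrt d$ by Lemma 3.1. In general, therefore, $\|\Delta\|_2\le3/\sqrt d+2c/(r\log d)$. It remains to note that $1/r\le c(1/k+1/\sqrt d)$. ∎

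### 3.2 Smooth models

**Theorem 3.4** *Suppose that the model (1) is smooth. For every $n\ge0$ and every bounded measurable $f$,*

$$\|m(\xi_n)f-\eta_nf\|_2+\|m(\widehat\xi_n)f-\widehat\eta_nf\|_2\le c_n\|f\|\,\varepsilon_N$$

*in each of the following cases:*

1. *the corrections are admissible with constant $C$, and $\varepsilon_N=1/\log N$;*
2. *the corrections are $k$-Bernoulli, $2\le k\le\infty$, and $\varepsilon_N=N^{-1/2}+1/(k\log N)$.*

*The constant $c_n$ depends only on $n$, the model and, in the first case, $C$.*

**Proof:**
We prove by induction the stronger statement

$$\|F(m(\xi_n))-F(\eta_n)\|_2\le c_n\varepsilon_N\qquad\text{for every 1-smooth }F, \tag{10}$$

together with its analogue for $\widehat\xi_n$. Since $\varepsilon_N\ge N^{-1/2}$, Lemma 3.1 gives (10) for $n=0$. For the same reason, (4) allows us to discard the events $\{N_n<N/2\}$ and $\{N_{n+1}<N/2\}$.

Assume (10), and let $\Psi^*$ be the map (5) with $g=g_n$ and $t_0=\eta_n(g_n)/2$. Applying (10) to a multiple of $\mu\mapsto\mu(g_n)$, and then Chebyshev's inequality, we get $\mathbb P(m(\xi_n)g_n<t_0)\le c\,\varepsilon_N^2$. Applying (10) to a multiple of $F\circ\Psi^*$ therefore gives

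$$\|F(\Psi_n(m(\xi_n)))-F(\widehat\eta_n)\|_2\le c\,\varepsilon_N.$$

Lemma 3.2 or Lemma 3.3, used conditionally on $\xi_n$, now yields

$$\|F(m(\widehat\xi_n))-F(\widehat\eta_n)\|_2\le c\,\varepsilon_N. \tag{11}$$

Given $\widehat\xi_n$, the particles of $\xi_{n+1}$ are independent with mean law $\Phi_{n+1}(m(\widehat\xi_n))$. Lemma 3.1, and (11) for a multiple of $F\circ\Phi_{n+1}$, give (10) at time $n+1$. ∎

### 3.3 Pair interactions

Suppose now that there are bounded measurable functions $a_n$ on $E^2$ such that

$$\|K_{n,\mu}(x,\cdot)-K_{n,\nu}(x,\cdot)\|\le\big|(\mu-\nu)(a_n(x,\cdot))\big|\qquad\text{for all }x,\mu,\nu. \tag{12}$$

Since $\|\gamma_\alpha-\gamma_{\alpha'}\|\le|\alpha-\alpha'|$, this holds in Example 2 of [5] with no restriction on the rank.

**Theorem 3.5** *Assume (12), and let the corrections be admissible with constant $C$. For every $n\ge0$ and every bounded measurable $f$,*

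$$\mathbb E|m(\xi_n)f-\eta_nf|\le c_n\|f\|N^{-1/2},\qquad \|m(\xi_n)f-\eta_nf\|_2\le c_n\|f\|N^{-1/4},$$

*and likewise for $m(\widehat\xi_n)f-\widehat\eta_nf$. The constant depends only on $n$, $C$, and the numbers $\|a_p\|$ and $\|g_p\|/\eta_p(g_p)$ for $p\le n$.*

**Proof:**
The error is bounded by $2\|f\|$, so the second estimate follows from the first. For a measurable $b$ on $E^2$ write $b_x=b(x,\cdot)$. For a random probability measure $\lambda$ and a fixed one $\eta$, put

$$H_b(\lambda,\eta)=\int\lambda(dx)\,|(\lambda-\eta)(b_x)|,\qquad \rho(\lambda,\eta)=\sup_{\|b\|\le1}\mathbb EH_b(\lambda,\eta).$$

Taking $b_x=f$ shows that it suffices to prove that $\rho(m(\xi_n),\eta_n)$ and $\rho(m(\widehat\xi_n),\widehat\eta_n)$ are $O(N^{-1/2})$. For $\|b\|\le1$, the function $H_b$ is bounded by 2 and is 3-Lipschitz in $\lambda$. By (4) we may again discard populations smaller than $N/2$. The claim follows by induction from four estimates.

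*Sampling.* In the setting of Lemma 3.1, conditioning on $Y_i$ gives $\mathbb E|(m(Y)-\bar P)(b_{Y_i})|\le2/d+1/\sqrt d$. Hence

$$\mathbb EH_b(m(Y),\eta)\le H_b(\bar P,\eta)+3/\sqrt d.$$

This treats the initial system and the randomness of each mutation.

*Updating.* Let $\lambda=m(\xi_n)$ and $t_0=\eta_n(g_n)/2$. The event $\{\lambda(g_n)<t_0\}$ has probability at most $\|g_n\|\rho(\lambda,\eta_n)/t_0$. Outside it, $\Psi_n(\lambda)\le(\|g_n\|/t_0)\lambda$ and

$$|(\Psi_n(\lambda)-\widehat\eta_n)(b_x)|\le t_0^{-1}\big|(\lambda-\eta_n)\big(g_n(b_x-\widehat\eta_nb_x)\big)\big|.$$

Thus $\rho(\Psi_n(\lambda),\widehat\eta_n)\le c\,\rho(\lambda,\eta_n)$.

*Branching.* We condition on $\xi_n$ and use the notation of Lemma 3.2. On $\Omega_0$, the measure $\nu$ is dominated by $(2/d)\sum_iM^i\delta_{x^i}$, whose mean is $2\mu$. Write $\nu-\eta=(\mu-\eta)+Z$. The Cauchy–Schwarz inequality, (7) and (8) give

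$$\mathbb E\big[H_b(\nu,\eta)1_{\Omega_0}\big]\le2H_b(\mu,\eta)+\mathbb E\Big(R\int\pi(dx)\,Z(b_x)^2\Big)^{1/2}\le2H_b(\mu,\eta)+\frac c{\sqrt d}.$$

The complement of $\Omega_0$ contributes at most $8C/d$.

*Prediction.* Let $\nu=m(\widehat\xi_n)$ and $K=K_{n+1,\widehat\eta_n}$. By (12),

$$\mathbb E\|\Phi_{n+1}(\nu)-\nu K\|\le\|a_{n+1}\|\,\rho(\nu,\widehat\eta_n).$$

Represent $K(x,\cdot)$ as the image of Lebesgue measure on $[0,1]$ under $T(x,\cdot)$, with $T$ jointly measurable. Then

$$H_b(\nu K,\widehat\eta_nK)=\int_0^1H_{b^u}(\nu,\widehat\eta_n)\,du,\qquad b^u(x,y)=\int K(y,dz)\,b(T(x,u),z).$$

Since $\|b^u\|\le1$, we obtain $\rho(\Phi_{n+1}(\nu),\eta_{n+1})\le(1+3\|a_{n+1}\|)\,\rho(\nu,\widehat\eta_n)$. ∎

## 4 Lower Bounds

One branching and one mutation suffice to attain the preceding rates. Throughout this section $E=\mathbb R$, the transition is Gaussian as in Example 1, and $f=\sin$. We shall use

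$$\gamma_\alpha(f)=e^{-1/2}\sin\alpha,\qquad \sin\alpha\ge\alpha/2\quad\text{for }0\le\alpha\le1. \tag{13}$$

The data of the model after $K_1$ play no role.

### 4.1 Smooth models

Identify the Cantor set $\mathcal C\subset\mathbb R$ with $\{-1,1\}^{\mathbb N}$. Extend its coordinates to continuous functions $h_0,h_1,\dots$ from $\mathbb R$ to $[-1,1]$. Let $\eta_0$ be the uniform product measure on $\mathcal C$, and let

$$g_0=1+\theta h_0,\qquad \theta\in[1/4,3/4].$$

Put $\delta=1/20$. For $\ell\ge0$ define $J_\ell=2^{2^\ell}$, $\beta_\ell=2^\ell/\delta$ and

$$t_\ell(\mu)=\max_{1\le j\le J_\ell}\mu(h_j),\qquad s_\ell(\mu)=\frac1{\beta_\ell}\log\sum_{j=1}^{J_\ell}e^{\beta_\ell\,\mu(h_j)}.$$

Then $t_\ell\le s_\ell\le t_\ell+\delta$. Choose a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,2\delta]$ and to 1 on $[3\delta,\infty)$. Our transition is

$$K_{1,\mu}(x,\cdot)=\gamma_{A(\mu)},\qquad A=\sum_{\ell\ge1}2^{-\ell}\phi(s_\ell-s_{\ell-1}). \tag{14}$$

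**Lemma 4.1** *The functional $A$ is smooth and weakly continuous, takes its values in $[0,1]$, and vanishes at $\widehat\eta_0$. If $t_\ell(\mu)-t_{\ell-1}(\mu)\ge1/5$, then $A(\mu)\ge2^{-\ell}$.*

**Proof:**
The series converges uniformly, so $A$ is weakly continuous with values in $[0,1]$. Since $\widehat\eta_0(h_j)=0$ for $j\ge1$, all the $s_\ell(\widehat\eta_0)$ equal $\delta\log2$, and $A(\widehat\eta_0)=0$. Put $u_\ell=s_\ell-s_{\ell-1}$. It differs from $t_\ell-t_{\ell-1}$ by at most $\delta$, which gives the last assertion.

For smoothness, note that $Ds_\ell(\mu,x)=\sum_j\omega_jh_j(x)$, where $\omega$ is the probability vector proportional to $(e^{\beta_\ell\mu(h_j)})_{1\le j\le J_\ell}$. Thus $|Ds_\ell|\le1$. The derivative of $Ds_\ell(\cdot,x)$ in a direction $\zeta$ is $\beta_\ell$ times the covariance under $\omega$ of $h_j(x)$ and $\zeta(h_j)$. It is therefore bounded by $\beta_\ell\|\zeta\|$. For any partial sum $A^\circ$ of (14), the derivative of $DA^\circ(\cdot,x)$ in the direction $\zeta$ is then at most

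$$\|\zeta\|\sum_{\ell\ge1}2^{-\ell}\big(4\|\phi''\|+2\beta_\ell|\phi'(u_\ell)|\big)=\|\zeta\|\Big(4\|\phi''\|+\frac2\delta\sum_{\ell\ge1}|\phi'(u_\ell)|\Big).$$

If $\phi'(u_\ell)\ne0$, then $t_\ell-t_{\ell-1}>\delta$. The sequence $t_\ell$ is nondecreasing and lies in $[-1,1]$, so at each $\mu$ this happens for at most $2/\delta$ values of $\ell$. The partial sums are thus smooth with a common constant. They converge uniformly together with their first derivatives, so $A$ is smooth. ∎

The model is therefore smooth, and it satisfies the continuity assumption of [5, Theorem 3.2]. Moreover $\eta_1=\gamma_0$, so $\eta_1f=0$.

**Theorem 4.2** *Consider the model (14). There are constants $c>0$ and $N_*$, independent of $\theta$, with the following property. For every $N\ge N_*$ and every $2\le k\le\infty$, some $k$-Bernoulli correction satisfies*

$$\|m(\xi_1)f-\eta_1f\|_2\ge c\Big(\frac1{\sqrt N}+\frac1{k\log N}\Big). \tag{15}$$

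*For $k\le\sqrt N$, the same correction has bias $\mathbb E\,m(\xi_1)f-\eta_1f\ge c/(k\log N)$.*

**Proof:**
Every $k$-Bernoulli correction has $1\le N_1\le2N$. The variance of $f$ under $\gamma_\alpha$ is bounded below for $\alpha\in[0,1]$. Hence the mutation alone produces an $L^2$ error of at least $c/\sqrt N$. This settles the case $k>\sqrt N$, and it remains to prove the bound on the bias for $k\le\sqrt N$.

Let $\ell$ be the least integer with $J_{\ell-1}\ge4N^k$, and let $I=\{J_{\ell-1}+1,\dots,J_\ell\}$. Then

$$2^\ell\le4\log_2(4N^k)\le ck\log N,\qquad |I|\ge J_{\ell-1}^2/2\ge8N^{2k}. \tag{16}$$

*The correction.* For $x\in\mathcal C^N$ and $S\subset\{1,\dots,N\}$ with $1\le|S|\le k$, put

$$v_S=\frac1{|I|}\sum_{j\in I}\prod_{i\in S}h_j(x^i),\qquad \Gamma(x)=\sum_{1\le|S|\le k}|v_S|.$$

When $\Gamma(x)\le1$, toss a fair coin and draw $\sigma\in\{-1,1\}^N$ as follows.

- On heads, choose $\iota$ uniformly in $I$ and set $\sigma_i=h_\iota(x^i)$.
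- On tails, choose $\sigma$ with probability $2^{-N}\big(1-\sum_Sv_S\prod_{i\in S}\sigma_i\big)$. This is a probability law because $\Gamma(x)\le1$.

For $1\le|S|\le k$, the mean of $\prod_{i\in S}\sigma_i$ is $(v_S-v_S)/2=0$. Thus any $k$ of the $\sigma_i$ are independent and uniform. Given $\sigma$, draw the $B^i$ independently with parameters

$$p_i+\tau_i\sigma_i,\qquad \tau_i=\min(p_i,1-p_i).$$

On all other configurations use independent Bernoulli branching. This defines a $k$-Bernoulli correction.

At $x=\xi_0$, each $v_S$ is an average of $|I|$ independent signs, and there are at most $N^k$ sets $S$. By (16), $\mathbb E\,\Gamma(\xi_0)\le8^{-1/2}$, so

$$\mathbb P(\Gamma(\xi_0)\le1)\ge0.64. \tag{17}$$

*The effect of heads.* Consider the experiment in which the rule for heads is applied whatever the value of $\Gamma(\xi_0)$. Given $(\xi_0,\iota)$, the $M^i$ are independent. Each lies in an interval of length one and has mean $NW^i+\tau_ih_\iota(\xi_0^i)$. Here

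$$NW^i=\frac{1+\theta h_0(\xi_0^i)}{1+\theta\,m(\xi_0)h_0},$$

and $\tau_i$ is the distance from $NW^i$ to the integers. With $\tau=\min(\theta,1-\theta)\ge1/4$, the conditional mean of $M^i$ is therefore within $12\,|m(\xi_0)h_0|$ of $(1+\theta h_0+\tau h_\iota)(\xi_0^i)$. Also

$$\eta_0\big((1+\theta h_0+\tau h_\iota)h_j\big)=\tau1_{\{j=\iota\}}\qquad(j\ge1).$$

Apply Hoeffding's inequality to the $M^i$ given $(\xi_0,\iota)$, and then to the $\xi_0^i$ given $\iota$. By a union bound, outside an event of probability $O(J_\ell e^{-cN})$ we have

$$\Big|\frac{N_1}N-1\Big|\le\frac1{100},\qquad \max_{1\le j\le J_\ell}\Big|\frac1N\sum_iM^ih_j(\xi_0^i)-\tau1_{\{j=\iota\}}\Big|\le\frac1{100}. \tag{18}$$

By (16), $\log J_\ell=O(\sqrt N\log N)$. The exceptional probability thus tends to zero, uniformly in $k$ and $\theta$.

Under (18), the measure $m(\widehat\xi_0)$ satisfies $t_\ell-t_{\ell-1}\ge24/101-1/99>1/5$. Lemma 4.1 then gives $A(m(\widehat\xi_0))\ge2^{-\ell}$.

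*Conclusion.* The actual correction agrees with this experiment when $\Gamma(\xi_0)\le1$ and the independent coin shows heads. By (17), for large $N$,

$$\mathbb P\big(A(m(\widehat\xi_0))\ge2^{-\ell}\big)\ge\tfrac12\big(0.64-o(1)\big)\ge\tfrac14.$$

Since $0\le A\le1$, (13) and (16) give

$$\mathbb E\,m(\xi_1)f=e^{-1/2}\,\mathbb E\sin A(m(\widehat\xi_0))\ge\frac{e^{-1/2}}8\,2^{-\ell}\ge\frac c{k\log N}.\qquad∎$$

Taking $k=2$, and then $k=k(N)$, we obtain the following.

**Corollary 4.3** *Both rates in Theorem 3.4 are optimal. The bound $O(N^{-1/2})$ in $L^2$ holds at each fixed time, for all smooth models and all $k(N)$-Bernoulli corrections, if and only if*

$$\liminf_{N\to\infty}\frac{k(N)\log N}{\sqrt N}>0.$$

Further smoothness does not restore a power of $N$.

**Corollary 4.4** *Replace $2^{-\ell}$ by $2^{-\ell^2}$ in (14). Then $A$ has bounded functional derivatives of every order. For each fixed finite $k\ge2$, the correction constructed above has bias at least $\exp(-c_k(\log\log N)^2)$ for all large $N$.*

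**Proof:**
The derivative of order $r$ of $s_\ell$ is $\beta_\ell^{r-1}$ times a joint cumulant, under $\omega$, of $r$ variables bounded by one. The derivative of order $r$ of $\phi(u_\ell)$ is therefore at most $c_r2^{\ell r}$, and every differentiated series converges uniformly. The preceding proof gives a bias of at least $c\,2^{-\ell^2}$, and $\ell=O(\log\log N)$ by (16). ∎

### 4.2 Pair interactions

We now show that the exponent $1/4$ in Theorem 3.5 cannot be increased, even when the population size is constant.

**Theorem 4.5** *Let $g_0=1$ and $K_{1,\mu}(x,\cdot)=\gamma_{\mu(a(x,\cdot))}$. There are an initial law $\eta_0$, a correction which preserves the population size and is admissible with $C=2$, and a constant $c>0$, such that:*

1. *for every large $N$, some continuous $a$ with $\|a\|\le1$ gives $\|m(\xi_1)f-\eta_1f\|_2\ge cN^{-1/4}$;*
2. *one fixed continuous $a$ with $\|a\|\le1$ gives $\|m(\xi_1)f-\eta_1f\|_2\ge cN^{-1/4}(\log N)^{-2}$ for all large $N$.*

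**Proof:**
*The model.* Identify $\mathcal C$ with the product $\prod_{j\ge1}\mathbb F_{2^j}^2$ of finite affine planes, and let $\eta_0$ be the product of the uniform laws. In the plane of order $q=2^j$, choose $q/2$ directions and call the lines in these directions *marked*.

Let $e_j(x,u)=1$ if the $j$th coordinates of $x$ and $u$ lie on a common marked line, and $e_j(x,u)=0$ otherwise. For every $x\in\mathcal C$,

$$\eta_0(e_j(x,\cdot))=\alpha_j:=\frac{1+(q-1)q/2}{q^2}\le\frac12.$$

Given weights $w_j\ge0$ with $\sum_jw_j\le1$, put $a=\sum_jw_j(e_j-\alpha_j)$. Extend $a$ continuously to $\mathbb R^2$ with $\|a\|\le1$. The drift $\eta_0(a(x,\cdot))$ vanishes on $\mathcal C$, so $\eta_1f=0$.

*The correction.* Let $\ell=\lfloor\log_4N\rfloor$ and $q=2^\ell$, so that $q^2\le N<4q^2$. For $x\in\mathcal C^N$ let $\mu=m(x)$. Write $\mu(z)$ and $\mu(\Lambda)$ for the proportion of particles whose $\ell$th coordinate equals the point $z$, or lies on the line $\Lambda$. Call $x$ *regular* if

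$$\mu(\Lambda)\ge\frac1{2q}\ \text{ for every marked }\Lambda,\qquad \sum_z\mu(z)^2\le\frac4{q^2}.$$

At $x=\xi_0$, the first condition fails with probability at most $q^2e^{-q/8}$, by Chernoff's bound. The second fails with probability at most $1/2$, since $\mathbb E\sum_z\mu(z)^2\le q^{-2}+N^{-1}$. Thus $\xi_0$ is regular with probability at least $1/3$ for large $N$.

On a regular configuration we do the following with probability $p=q/(64N)$. We choose a marked line $\Lambda$ with probability $2\mu(\Lambda)/q$, and then draw $N$ parents independently and uniformly among the particles on $\Lambda$. In all other cases we draw the parents independently and uniformly among all the particles. Each particle lies on $q/2$ marked lines, so $\mathbb EM^i=1$.

We check the variance bound on a regular configuration. Let $\lambda$ be the random law from which the offspring are drawn, and let $\|h\|\le1$. Put $\varphi(z)=\mu(1_z(h-\mu h))$ and $\varphi(\Lambda)=\sum_{z\in\Lambda}\varphi(z)$, where $1_z$ indicates that the $\ell$th coordinate is $z$. Each point lies on $q+1$ lines, two distinct points lie on exactly one, and $\sum_z\varphi(z)=0$. Hence

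$$\sum_{\text{all }\Lambda}\varphi(\Lambda)^2=q\sum_z\varphi(z)^2\le4q\sum_z\mu(z)^2\le\frac{16}q.$$

It follows that

$$\mathbb E(\lambda h-\mu h)^2=\frac{2p}q\sum_{\Lambda\text{ marked}}\frac{\varphi(\Lambda)^2}{\mu(\Lambda)}\le\frac{64p}q=\frac1N.$$

The independent draws add at most $1/N$ to the variance of $N^{-1}\sum_iM^ih(x^i)$. So (3) holds with $C=2$.

*The error.* Let $\mathcal L$ be the event that a line is chosen. Then $\mathbb P(\mathcal L)\ge p/3\ge1/(384\sqrt N)$. On $\mathcal L$ we have $e_\ell=1$ for every pair of offspring, and the drift of offspring $i$ is

$$w_\ell(1-\alpha_\ell)+\sum_{j\ne\ell}w_j\Delta_{ij},\qquad \Delta_{ij}=\frac1N\sum_{t=1}^N\big(e_j(\widehat\xi_0^i,\widehat\xi_0^t)-\alpha_j\big).$$

Fix $j\ne\ell$. The $j$th coordinates of the initial particles are independent of $\mathcal L$ and of the parent indices. If offspring $t$ and $t'$ have different parents, one of these parents also differs from that of $i$. Integrating over its $j$th coordinate shows that the product of the terms $t$ and $t'$ has mean zero. For $t\ne t'$, the parents coincide with conditional probability at most $2q/N$. Therefore

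$$\mathbb E(\Delta_{ij}^2\mid\mathcal L)\le\frac1N+\frac{2q}N\le\frac3{\sqrt N}.$$

By (13) and the Lipschitz property of the sine,

$$\mathbb E(m(\xi_1)f\mid\mathcal L)\ge e^{-1/2}\big(w_\ell/4-2N^{-1/4}\big).$$

Jensen's inequality now gives

$$\|m(\xi_1)f-\eta_1f\|_2\ge cN^{-1/4}\big(w_\ell/4-2N^{-1/4}\big).$$

Take $w_\ell=1$ for the first assertion, and $w_j=1/(2j^2)$ for the second. ∎

## 5 Application to the Nonlinear Filtering Problem

In the model of [5, Section 4], the observations are noisy functions of the signal, and the signal moves according to a kernel $K_{Y_n,\widehat\eta_n}$ which depends on the current filter. Suppose that the noise densities are bounded and positive. For each observation record, the conditional laws then solve (1), with $g_n$ the likelihood of the $n$th observation [5, Proposition 4.1].

Theorem 3.4 thus applies to every record for which the maps $\mu\mapsto\mu K_{y_n,\mu}$ are smooth. Theorem 3.5 applies to every record for which (12) holds. We end by showing that the slow rate of Theorem 4.2 persists after averaging over the observations.

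**Example 3** With $\eta_0$, $h_0$ and $A$ as in Section 4.1, let

$$X_0\sim\eta_0,\qquad Y_0=h_0(X_0)+V_0,\qquad X_1=A\big(\mathrm{Law}(X_0\mid Y_0)\big)+V',$$

where $V_0$ and $V'$ are standard normal and $X_0,V_0,V'$ are independent.

**Proposition 5.1** *In Example 3 there is a constant $c>0$ such that, for all large $N$ and all $2\le k\le\infty$, some $k$-Bernoulli correction satisfies*

$$\big\|m(\xi_1)(\sin)-\mathbb E(\sin X_1\mid Y_0)\big\|_2\ge c\Big(\frac1{\sqrt N}+\frac1{k\log N}\Big),$$

*where the norm is taken over both the observation and the particles.*

**Proof:**
On $\mathcal C$, the likelihood of $Y_0=y$ is proportional to $1+\tanh(y)\,h_0$. The event $\{1/4\le\tanh Y_0\le3/4\}$ has positive probability. On this event, (15) holds conditionally on $Y_0$, with constants which do not depend on $Y_0$. Squaring and integrating gives the result. ∎
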